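# Goal Achievement in Partially Known, Partially Observable STRIPS Domains with an Optimal Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many actions an agent needs to reach a goal in a STRIPS domain when action effects are unknown and each fluent is only guaranteed to be observed once every $k$ steps. The bound of Chang and Amir (2006) for this problem is exponential in $k$, in the size of preconditions, and in a measure of interaction between actions. Under the same assumptions, we give an algorithm that executes $O((r+k)|\mathcal A||\mathcal P|)$ actions, where $\mathcal A$ is the set of actions, $\mathcal P$ is the set of fluents, and $r$ is the largest distance to the goal. A lower bound for randomized agents matches this up to a constant factor, unless the parameters are exponentially far apart. The algorithm sometimes attempts actions that it knows will fail. We prove that agents that never do so, including the earlier algorithm, need exponentially many actions. We also give upper and lower bounds for unknown preconditions, which match for fixed precondition size when $|\mathcal P|\le|\mathcal A|$.

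## 1 Introduction

An agent in an unfamiliar environment must discover what its actions do while it pursues its goal. This is harder when the features of the world are seen only occasionally. For example, an agent configuring a remote machine may issue many commands between two status reports. If the second report shows a fault, any of those commands may be responsible.

Chang and Amir (2006), cited below as CA, studied this problem for deterministic actions with unconditional effects and known preconditions. Their main theorem (CA, Theorem 4.2) assumes that each fluent is observed at least once every $k$ steps. It bounds the number of actions executed by their algorithm, PLAN-AND-EXECUTE, by

$$O\big(r|\mathcal A|\,2^m3^q+\max(r,2k)\,|\mathcal P|\,(3|\mathcal A|)^k\big).\tag{1.1}$$

Here $m$ is the largest precondition size, and $q$ measures how many effects touch one precondition. We know of no later improvement of this bound.

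This paper replaces (1.1) by

$$(2|\mathcal A||\mathcal P|+1)(r+k).\tag{1.2}$$

Thus the first term of (1.1) disappears, and the second loses a factor of $(3|\mathcal A|)^{k-1}$.

The algorithm rests on two facts. First, STRIPS actions are idempotent: an immediate second attempt leaves the state unchanged, whether it succeeds or fails. The agent can therefore hold the world still until it has seen the fluents it needs, even in a domain with no waiting or sensing action. Second, it needs to do this only $O(|\mathcal A||\mathcal P|)$ times. At every other step it can compute the next state from earlier experience.

Two lower bounds complement the algorithm. The first shows that (1.2) is optimal. Once irrelevant fluents are discarded, the bounds agree in all five of $r$, $k$, $m$, $|\mathcal A|$ and $|\mathcal P|$. The second shows that PLAN-AND-EXECUTE can take a number of steps exponential in both $k$ and $m$, so a sharper analysis of that algorithm could not give our result.

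Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the upper bounds and Section 5 the lower bounds. Section 6 discusses earlier work. The longer proofs are in the Appendix.

## 2 Problem Definition

We use the model of CA. A domain has a finite set $\mathcal P$ of fluents and a finite set $\mathcal A$ of actions.

- A *state* is a set containing exactly one literal of each fluent.
- Each action $a$ has a precondition $\mathsf{pre}(a)$ and an effect $\mathsf{eff}(a)$. Both are consistent sets of literals.
- $\mathcal S$ is a set of states that contains the initial state and is closed under the actions.
- The goal $G$ is a propositional formula over $\mathcal P$.

For a literal $l$, let $a[l]=\neg l$ if $\neg l\in\mathsf{eff}(a)$, and let $a[l]=l$ otherwise. An attempt of $a$ in state $s$ *succeeds* if $\mathsf{pre}(a)\subseteq s$, and then leads to $a(s)=\{a[l]:l\in s\}$. Otherwise it *fails*, and $a(s)=s$.

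Each attempt is one *step*. After a step, the agent learns whether the attempt succeeded and sees the current values of some fluents. As in CA (Definition 3.2), failed attempts are steps and are followed by observations. The agent knows $\mathcal P$, $\mathcal A$, $G$ and, unless stated otherwise, the preconditions. It need not know anything about the effects or the initial state.

Let $d(s)$ be the length of a shortest plan from $s$ to $G$ in the true domain. Put $r=\max_{s\in\mathcal S}d(s)$ and $m=\max_a|\mathsf{pre}(a)|$. The parameter $q$ in (1.1) is the maximum over $a$ of the number of pairs $(a',f)$ such that fluent $f$ occurs in both $\mathsf{pre}(a)$ and $\mathsf{eff}(a')$.

**Example 2.1.** A vault lies behind $L$ successive doors, and each door has $w$ keys. Any of these keys takes the agent through the door, but all except one set off a silent alarm. The vault opens only if the alarm is off. The agent may return to the entrance, which clears the alarm. If the alarm is rarely displayed, an agent that always walks on may have to try $w^L$ key sequences. □

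### 2.1 Representing the Agent's Knowledge

When preconditions are known, call a fluent *relevant* if it occurs in $G$ or in some precondition. When they are unknown, call every fluent relevant. Let $n$ be the number of relevant fluents. We assume $n\ge1$, since otherwise the problem is trivial.

The other fluents influence neither success, nor the goal, nor the next values of the relevant fluents. In the algorithm and its analysis, we therefore restrict all states to the relevant fluents.

The agent stores the current state and two further objects.

- A partial table $\tau$, initially empty. The entry $\tau(a,l)$ records $a[l]$. The table has $2|\mathcal A|n$ cells.
- For each action $a$, a set $H_a$ of candidate preconditions, which initially contains $\mathsf{pre}(a)$. When preconditions are known, $H_a=\{\mathsf{pre}(a)\}$.

**Definition 2.2.** Action $a$ is *mapped* at $s$ if $\tau(a,l)$ is defined for all $l\in s$. We then write $\tau(a,s)=\{\tau(a,l):l\in s\}$. Action $a$ is *open* at $s$ if it is not mapped at $s$ and some $c\in H_a$ satisfies $c\subseteq s$.

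## 3 Planning and Execution Algorithm

Algorithm 1 uses mapped actions to travel to a nearest state that satisfies the goal or has an open action. In the latter case, it tries the open actions there until one succeeds or none remains. It records what it learns and plans again.

---

**Algorithm 1** PLAN-AND-HOLD($G$)

1. Attempt an arbitrary action $a$. Set $s\leftarrow$ HOLD($a$, all relevant fluents).
2. Execute FIND-ROUTE($s,G$), setting $s\leftarrow\tau(a,s)$ after each action $a$ of the route.
3. If $s\models G$, return *Success*.
4. For each action $a$ that is open at $s$:
   - (a) Attempt $a$.
   - (b) If it failed, remove from $H_a$ every $c$ with $c\subseteq s$.
   - (c) If it succeeded, set $s\leftarrow$ LEARN($a,s$) and go to line 2.
5. Go to line 2.

---

**Condition 3.1.** The domain and the observations satisfy the following.

1. The goal is reachable from every state of $\mathcal S$, so $r$ is finite.
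2. Every fluent is observed at least once in any $k$ consecutive steps.

Both are assumed in the main theorem of CA. The agent need not know $r$ or $k$. Different fluents may be shown at different times, and an adversary may choose those times in response to the agent's actions.

### 3.1 Learning by Holding the State

---

**Algorithm 2** HOLD($a,F$)

**Inputs** The action $a$ just attempted, and a set $F$ of fluents

1. Record the observation that followed that attempt.
2. While some fluent of $F$ has no recorded value, attempt $a$ again and record the observation.
3. Return the recorded literals of the fluents in $F$.

---

**Lemma 3.2.** *If $a$ has just been attempted in state $s$, then HOLD($a,F$) leaves the world in state $a(s)$ and returns the values of $F$ in that state. Together with the original attempt, it takes at most $k$ steps.*

*Proof.* We claim that $a(a(s))=a(s)$. This is immediate if $a$ fails at $s$. If $a$ succeeds, then $\mathsf{eff}(a)\subseteq a(s)$, so a second attempt either fails or asserts literals that already hold. Hence all recorded observations describe $a(s)$. By Condition 3.1, $k$ of them cover every fluent. □

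---

**Algorithm 3** LEARN($a,s$)

**Inputs** An action $a$ that has just succeeded from state $s$

1. Remove from $H_a$ every $c$ with $c\not\subseteq s$.
2. Let $U=\{l\in s:\tau(a,l)\text{ is undefined}\}$. Call HOLD($a$, the fluents of $U$).
3. For each $l\in U$, set $\tau(a,l)$ to the returned literal of the same fluent.
4. Return $\tau(a,s)$.

---

**Example 3.3.** In Example 2.1, suppose the agent has just passed a door using an untried key. HOLD tries that key again. The attempts fail because the agent is no longer in front of that door, but within $k$ steps the alarm is displayed. The agent can thus test the $wL$ keys individually. □

### 3.2 Finding Routes using SAT

A *route* from $s$ is a possibly empty sequence of actions, each mapped at the state computed by $\tau$ from its predecessors. FIND-ROUTE($s,G$) returns a shortest route whose last state satisfies $G\vee O$, where

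$$O=\bigvee_{a\in\mathcal A}\Big[\Big(\bigvee_{c\in H_a}\bigwedge_{l\in c}l\Big)\wedge\bigvee_{l:\ \tau(a,l)\text{ undefined}}l\Big]$$

says that some action is open. Following Kautz and Selman (1992), it tests the formula

$$s^{(0)}\wedge\bigwedge_{0\le t<T}\Big[\Big(\bigvee_a a^{(t)}\Big)\wedge\bigwedge_{a,l}\big(a^{(t)}\wedge l^{(t)}\Rightarrow\tau(a,l)^{(t+1)}\big)\Big]\wedge(G\vee O)^{(T)}$$

for satisfiability, with $T=0,1,2,\dots$. Superscripts are time stamps, and an undefined table entry is read as *false*.

In a satisfying assignment, every action selected at time $t$ is mapped at the state of time $t$ and leads to the state of time $t+1$. Choosing one selected action for each $t$ gives a route. Conversely, every suitable route of length $T$ gives a satisfying assignment. With known preconditions, the formula has size $O((T+1)|\mathcal A|n+|G|)$.

## 4 Correctness and Complexity

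### 4.1 Actions with Known Preconditions

The following is our main upper bound.

**Theorem 4.1.** *Suppose Condition 3.1 holds and the preconditions are known. Then PLAN-AND-HOLD stops in a goal state after at most*

$$(2|\mathcal A|n+1)(r+k)$$

*steps, where $n\le|\mathcal P|$ is the number of relevant fluents. It calls FIND-ROUTE at most $2|\mathcal A|n+1$ times, and every route has length at most $r$.*

*Proof.* See Section 8.1. □

The idea is that an optimal plan either consists of mapped actions or reaches a state with an open action. So within $r$ steps the agent finishes or can fill a new cell of $\tau$, and filling it costs at most $k$ more steps. Apart from the SAT calls, the computation per step is polynomial in $r$, $|\mathcal A|$, $|\mathcal P|$ and $|G|$. The size of the stored knowledge does not depend on $k$.

The same count covers changing goals and randomly timed observations.

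**Corollary 4.2.** *Suppose the preconditions are known.*

1. *After line 1, let the agent receive goals $G_1,\dots,G_J$ in turn, retaining $s$ and $\tau$. Treat all fluents as relevant, and assume Condition 3.1 with all distances to these goals at most $r$. Let $d_j$ be the distance to $G_j$ when it is received. Then all but at most $2|\mathcal A|n$ goals are reached by optimal plans, and the total number of steps is at most $\sum_jd_j+k+2|\mathcal A|n(2r+k)$.*
2. *In place of Condition 3.1(2), suppose that at every step each fluent is observed with probability at least $\lambda>0$, conditionally on the past. Then the expected number of steps is $O((r+1/\lambda)|\mathcal A|n)$.*

*Proof.* See Section 8.1. □

### 4.2 Actions with Unknown Preconditions

For unknown preconditions, only the initial sets $H_a$ change.

**Theorem 4.3.** *Suppose Condition 3.1 holds.*

1. *Suppose the agent knows only that each precondition has at most $m$ literals. Initialize $H_a$ to all consistent sets of at most $m$ literals, and put $B=\sum_{i\le m}\binom{|\mathcal P|}{i}$. Then PLAN-AND-HOLD stops in a goal state after at most*
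$$(2|\mathcal A||\mathcal P|+1)(r+k)+(r+|\mathcal A|)B$$
*steps.*
2. *Suppose the agent knows the fluents of each precondition but not their signs. Initialize $H_a$ to all choices of signs. Then the same bound holds with the last term replaced by $(r+1)|\mathcal A|2^m$.*

*Proof.* See Section 8.2. □

In part 1, as many as $|\mathcal A|B$ exploratory attempts may fail. Charging a route to each would cost $r|\mathcal A|B$ steps. A dimension argument, applied to all actions together, shows that only $B$ routes can end with nothing but failures.

For unknown preconditions, CA (Theorem 4.3) state without proof the bound

$$O\big(r|\mathcal A|4^m3^q+\max(r,2k)|\mathcal P|(5|\mathcal A|)^k\big).\tag{4.1}$$

If only the signs are unknown, part 2 improves (4.1). If the fluents are also unknown, no agent achieves (4.1), as Theorem 5.3 shows.

## 5 Lower Bounds

A *family* is a finite set of domains with the same fluents, action names, initial state and goal, together with a rule for producing observations. The agent is told the family, and the true domain is drawn uniformly from it. The family *requires $T$ steps* if every agent needs at least $T$ steps in expectation to reach the goal. Agents may be randomized and computationally unbounded.

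All our families satisfy Condition 3.1. Their goal is a single fluent that is always visible, so they also meet the goal-observation assumption of CA.

**Theorem 5.1.** *There are constants $c_0,C>0$ with the following property. Let $m\ge2$, and let $k,r,N,p$ be positive integers with $\min\{r,N,p\}\ge C\log_2(2rkp)$. Then there is a family with $N$ actions, $p$ fluents, known preconditions of size at most $m$, and distances at most $r$, in which the whole state is shown at every $k$th step, that requires*

$$c_0\,(r+k)\,N\min\{p,mN\}$$

*steps.*

*Proof.* See Section 8.4. □

With a one-fluent goal, $n\le\min\{|\mathcal P|,m|\mathcal A|+1\}$. For such goals and in this range of parameters, Theorems 4.1 and 5.1 show that the optimal worst-case number of steps is

$$\Theta\big((r+k)\,|\mathcal A|\,\min\{|\mathcal P|,m|\mathcal A|\}\big).$$

Some restriction on the parameters is necessary, since uniformly random actions reach the goal within $r|\mathcal A|^r$ expected steps for every $k$.

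The proof hides one useful effect of one action on one fluent. The domain lets the agent examine only one action–fluent pair on each trip, and a trip takes $\Omega(r)$ steps. To learn the result, the agent must either see the state or guess a combination of about $\log_2k$ bits.

Next, say that an agent *never knowingly fails* if each action it attempts would succeed in some member of the family that is consistent with its observations so far.

**Theorem 5.2.** *For all integers $k\ge3$, $w\ge2$ and $h\ge0$, there is a family with known preconditions and*

$$|\mathcal A|=2h+w(k-2)+2,\quad|\mathcal P|=3h+k+1,\quad m=2h+2,\quad r\le h+k,$$

*on which every agent that never knowingly fails needs at least $2^{h-1}w^{k-2}$ expected steps. This includes PLAN-AND-EXECUTE, with the family as its initial belief, exact belief updates, and any tie-breaking rule.*

*Proof.* See Section 8.5. □

Taking $h=0$ gives $\frac12\big(\frac{|\mathcal A|-2}{k-2}\big)^{k-2}$ steps with $m=2$. Taking $k=3$ and $w=2$ gives $2^{m/2-1}$ steps. PLAN-AND-HOLD takes polynomially many steps on the same families.

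The proof also shows that the treatment of failures in the model matters. If fluents were shown only after successful attempts, and only those counted toward $k$, the exponential bound would apply to every agent.

**Theorem 5.3.** *Suppose the preconditions are unknown.*

1. *For each $m\ge2$ there are $c_m,C_m>0$ with the following property. If $\min\{r,N,p\}\ge C_m\log_2(2r)$, then some fully observable family with $N$ actions, $p$ fluents, preconditions of size at most $m$, and distances at most $r$ requires $c_m(r+N)\min\{p,N\}^m$ steps.*
2. *For every power of two $w\ge2$, some family with $k=1$, $m=2$, $q\le12$, $|\mathcal A|,|\mathcal P|=O(w)$ and $r=O(\log w)$ requires $w^3/2$ steps. For these parameters, (4.1) is $O(w^2\log w)$.*

*Proof.* See Section 8.6. □

Withholding the preconditions cannot help an agent, so Theorem 5.1 applies here too. Fix $m\ge2$, and suppose that $|\mathcal P|\le|\mathcal A|$ and the size conditions of both theorems hold. By Theorem 4.3, the optimal number of steps with unknown preconditions is then

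$$\Theta\big((r+k)|\mathcal A||\mathcal P|+(r+|\mathcal A|)|\mathcal P|^m\big).$$

## 6 Related Work

The problem and the observation model come from CA, who build on the filtering methods of Amir (2005). Amir and Chang (2008) develop those methods further, with bounds on the cost of maintaining a belief. Later work on learning action models from partial information includes Bolander, Gierasimczuk and Occhipinti Liberman (2021), Le, Juba and Stern (2024), and Gösgens, Jansen and Geffner (2026). Their guarantees concern the learned model, whereas ours concern the number of actions executed on the way to a goal.

Planning either to the goal or to the boundary of what is known is the principle of $E^3$ (Kearns & Singh 2002), its factored version (Kearns & Koller 1999), and KWIK learning (Li, Littman, & Walsh 2008). Our route lemma is the deterministic form of that principle, and we regard the case $k=1$ of Theorem 4.1 as a routine application of it. Trusting an action only on literals already seen in its successful executions is the conservative rule of Stern and Juba (2017).

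Under full observability, Walsh and Littman (2008) show that STRIPS operators with bounded preconditions can be learned efficiently from experience, while general ones cannot. Mehta, Tadepalli and Fern (2011) bound the number of faulty plans. Our sets $H_a$ follow this line of work. Theorem 4.3 adds partial observability, and it replaces the product $r|\mathcal A|$ that results from counting mistakes separately by a sum. Its proof uses the standard triangular criterion for linear independence. Other online learners that plan toward informative states include those of Lamanna et al. (2021) and Jewett, Solow and Saisubramanian (2026). The latter leave partial observability to future work.

Waiting for information is also an old idea. Walsh, Nouri, Li and Littman (2009) study constant observation delays, and discuss both an agent that uses a wait action and an agent that simulates a model forward. Nam, Fleming and Brunskill (2021) let the agent pay to see the state. Here no waiting or sensing action is supplied, and idempotence provides the substitute. Waiting after every action would give $O(rk|\mathcal A||\mathcal P|)$ steps, while waiting only to fill the table gives the optimal sum $r+k$.

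Combination locks are a classical device in exploration lower bounds (e.g., Koenig & Simmons 1993), and we use them in Theorems 5.1 and 5.2.

## 7 Conclusion

An agent can reach a goal in a STRIPS domain with unknown effects in $O((r+k)|\mathcal A||\mathcal P|)$ actions when each fluent is seen every $k$ steps. This is optimal in the worst case, and every polynomial bound requires attempts that the agent knows will fail.

Our results are theoretical, and they bound executed actions. The SAT calls may still take exponential time. The method also relies on noiseless observations, unconditional effects, and a world that changes only when the agent acts. It remains to identify richer action languages in which the state can be held cheaply.

## 8 Appendix

### 8.1 Proofs of Theorem 4.1 and Corollary 4.2

The three lemmas of this subsection hold for any initial sets $H_a$ that contain $\mathsf{pre}(a)$.

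**Lemma 8.1.** *After line 1 of Algorithm 1, the following hold whenever the agent is about to plan, to execute an action of a route, or to perform line 3 or 4(a).*

1. *The variable $s$ is the true state.*
2. *Every defined entry satisfies $\tau(a,l)=a[l]$.*
3. *$\mathsf{pre}(a)\in H_a$ for every $a$.*
4. *If $\tau(a,l)$ is defined, then no member of $H_a$ contains $\neg l$.*

*Consequently, if $a$ is mapped at any state $s'$, then every $c\in H_a$ satisfies $c\subseteq s'$, the action succeeds at $s'$, and $a(s')=\tau(a,s')$.*

*Proof.* We first derive the consequence. If $a$ is mapped at $s'$, then by (4) no $c\in H_a$ contains the negation of a literal of $s'$. Since $s'$ contains a literal of every fluent, $c\subseteq s'$. By (3), $a$ succeeds at $s'$, and by (2) its result is $\tau(a,s')$.

Items (1)–(4) hold after line 1, by Lemma 3.2 and the initialization. Each action of a route preserves them, by the consequence just proved. A failure in line 4(a) leaves the state unchanged and shows that $\mathsf{pre}(a)\not\subseteq s$, so line 4(b) keeps $\mathsf{pre}(a)$.

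After a success, $\mathsf{pre}(a)\subseteq s$, so LEARN keeps $\mathsf{pre}(a)$. All surviving candidates are subsets of $s$, and new entries are made only for literals of $s$. This preserves (4). By Lemma 3.2 the new entries are correct and the world is in state $a(s)=\tau(a,s)$, which gives (2) and (1). □

**Lemma 8.2.** *FIND-ROUTE($s,G$) returns a route of length at most $d(s)$.*

*Proof.* Take an optimal plan $a_1,\dots,a_t$ from $s$, with states $s=s_0,\dots,s_t$. All its actions succeed. If each $a_i$ is mapped at $s_{i-1}$, then by Lemma 8.1 the plan is a route to $G$.

Otherwise, let $i$ be the first index at which $a_i$ is not mapped at $s_{i-1}$. Then $a_1,\dots,a_{i-1}$ is a route to $s_{i-1}$. Since $\mathsf{pre}(a_i)\in H_{a_i}$ and $\mathsf{pre}(a_i)\subseteq s_{i-1}$, action $a_i$ is open there. □

A *round* starts at line 2 and lasts until the algorithm stops or returns to line 2. It is *final* if the algorithm stops, *productive* if it calls LEARN, and *barren* otherwise. A route that does not end in a goal state ends at a state with an open action. So every barren round contains a failure in line 4(a).

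**Lemma 8.3.** *There are at most $2|\mathcal A|n$ productive rounds. If there are at most $X$ barren rounds and at most $Y$ failures in line 4(a), then the algorithm stops in a goal state within $(2|\mathcal A|n+1)(r+k)+rX+Y$ steps.*

*Proof.* An open action is not mapped, so every call to LEARN fills a new cell of $\tau$. This proves the first claim. Hence there are at most $2|\mathcal A|n+X+1$ rounds, and the last is final. By Lemma 8.1 it ends in a goal state.

Each route takes at most $r$ steps, by Lemma 8.2. By Lemma 3.2, line 1 takes at most $k$ steps, as does each success in line 4(a) together with its call to LEARN. The only other steps are the failures in line 4(a). Summing gives the bound. □

*Proof of Theorem 4.1.* If $H_a=\{\mathsf{pre}(a)\}$ for all $a$, then every open action succeeds. Apply Lemmas 8.2 and 8.3 with $X=Y=0$. □

*Proof of Corollary 4.2.* For part 1, the table is retained, so there are at most $2|\mathcal A|n$ productive rounds over all goals. A goal $G_j$ with no productive round is reached by a single route. That route has length at most $d_j$, and so is optimal. A goal with $i\ge1$ productive rounds costs at most $i(r+k)+r\le i(2r+k)$ steps. Sum over the goals and add $k$ for line 1.

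For part 2, only the duration of HOLD changes. Since open actions succeed, each call HOLD($a,F$) is determined before the attempt that precedes it. Given the history before that attempt, each fluent of $F$ is observed within $1/\lambda$ steps in expectation. The attempt and the call therefore take at most $|F|/\lambda$ expected steps. On every run, the sizes $|F|$ sum to at most $n+2|\mathcal A|n$. The routes add at most $(2|\mathcal A|n+1)r$ steps. □

### 8.2 Proof of Theorem 4.3

For part 2, every failure in line 4(a) removes a candidate. Hence we may apply Lemma 8.3 with $X=Y=|\mathcal A|2^m$.

For part 1, identify states with points of $\{0,1\}^n$. Let $V$ be the space of real multilinear polynomials of degree at most $m$, so $\dim V=B$. For a candidate $c$, let $\chi_c(s)$ be $1$ if $c\subseteq s$ and $0$ otherwise. This function is a product of at most $m$ factors $x_f$ or $1-x_f$, so $\chi_c\in V$.

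Suppose $\psi_1,\dots,\psi_t\in V$ and states $s_1,\dots,s_t$ satisfy

$$\psi_j(s_j)=1\quad\text{and}\quad\psi_j(s_i)=0\ \text{ for all }i<j.\tag{8.1}$$

Then the matrix $(\psi_j(s_i))$ is triangular and nonsingular. The $\psi_j$ are therefore linearly independent, and $t\le B$.

*Failures.* Fix an action $a$, and let $s_1,s_2,\dots$ be the states of its failures in line 4(a). Just before failure $j$, the action is open, so some $c_j\in H_a$ satisfies $c_j\subseteq s_j$. For $i<j$ we have $c_j\not\subseteq s_i$, because $c_j$ survived failure $i$. Thus $\psi_j=\chi_{c_j}$ satisfies (8.1). Each action fails at most $B$ times in line 4(a), and we may take $Y=|\mathcal A|B$.

*Barren rounds.* Now let $s_1,s_2,\dots$ be the states at which the barren rounds end. At the end of barren round $i$, no action is open at $s_i$. This remains true afterwards, because $\tau$ only grows and the sets $H_a$ only shrink.

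Consider the moment just before the first attempt in line 4(a) of barren round $j$. Let $a$ be the action attempted, choose $c\in H_a$ with $c\subseteq s_j$, and put

$$\psi_j=\chi_c-\chi_{\mathsf{pre}(a)}\in V.$$

The attempt fails, so $\psi_j(s_j)=1$. For $i<j$, action $a$ is not open at $s_i$, which leaves two cases.

- If $a$ is mapped at $s_i$, then both $c$ and $\mathsf{pre}(a)$ are subsets of $s_i$, by Lemma 8.1.
- Otherwise no member of $H_a$ is a subset of $s_i$, so neither $c$ nor $\mathsf{pre}(a)$ is.

In both cases $\psi_j(s_i)=0$. So (8.1) holds, and we may take $X=B$. Lemma 8.3 completes the proof. □

### 8.3 Components of the Lower Bounds

Except in Theorem 5.3(2), our families use the following components.

*Locations and passes.* Some fluents are *locations*, and exactly one of them is true in each reachable state. An action *at* a location has that location in its precondition. It *moves* the agent by deleting that location and adding another. A *stage* is a location whose actions all move to the next location.

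Initially the first location is true and all other fluents are false. The goal is a fluent $g$. The locations and $g$ are shown after every step.

An action $\mathsf{reset}$ has an empty precondition, and its effect is the whole initial state. Hence every state is at most one step farther from the goal than the initial state, and we may take $\mathcal S$ to be the set of all states. Resets divide a run into *passes*. In one pass, at most one action of each stage succeeds.

*The corridor.* This component has locations $\mathsf{at}_1,\dots,\mathsf{at}_{\beta+1}$ and fluents $\mathsf{bit}_1,\dots,\mathsf{bit}_\beta$. For each $i\le\beta$ there are two actions at $\mathsf{at}_i$.

- One requires $\neg\mathsf{bit}_i$, adds $\mathsf{bit}_i$, and moves to $\mathsf{at}_1$ (it stays there if $i=1$).
- The other requires $\mathsf{bit}_i$, deletes it, and moves to $\mathsf{at}_{i+1}$.

Exactly one of the two is applicable at $\mathsf{at}_i$. Let $T_i$ be the number of successful actions needed to first reach $\mathsf{at}_{i+1}$ from $\mathsf{at}_1$ when the first $i$ bits are false. By induction, those bits are false again on arrival, and $T_i=2T_{i-1}+2$ with $T_0=0$. So crossing the corridor takes $\rho=2^{\beta+1}-2$ successful actions.

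Given $r\ge8$, choose the largest $\beta$ with $\rho\le r/2$. Then $2\rho+2>r/2$, so $\rho\ge r/8$. The corridor uses $O(\log r)$ fluents and actions, with preconditions of size two. Its last location serves as the first stage after it.

*Counting.* To bound the probability of reaching the goal, it suffices to treat deterministic agents, since we may condition on the agent's random choices. Suppose that, for every $T$, the probability of reaching the goal within $T$ steps is at most $T/K$. Then the expected number of steps is at least

$$\sum_{T\ge0}\max\{0,1-T/K\}\ge K/2.\tag{8.2}$$

### 8.4 Proof of Theorem 5.1

*Construction.* Put

$$\nu=\min\{p,mN\},\quad h=\lfloor\log_2(\nu/8)\rfloor,\quad e=\min\{h,\lfloor\log_2(m-1)\rfloor\},\quad L=\lceil\log_2k\rceil.$$

There is a fluent $f_z$ for every $z\in\{0,1\}^h$, and there are record fluents $u_1,\dots,u_h$.

We first define a reference domain $D_0$, which is not in the family. A pass begins with the corridor and continues through the following parts. Throughout, $b$ ranges over $\{0,1\}$.

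1. **Select.** For $i=1,\dots,h$, a stage with actions $\mathsf{select}_{i,b}$. This action sets $u_i$ to $b$ and adds every $f_z$ with $z_i\ne b$.
2. **Probe.** One stage with actions $\mathsf{probe}_1,\dots,\mathsf{probe}_M$, which only move.
3. **Mask.** For $i=1,\dots,h$, a stage with actions $\mathsf{mask}_{i,b}$. This action requires $u_i=b$ and deletes every $f_z$ with $z_i\ne b$.
4. **Lock.** For $i=1,\dots,L$, a stage with actions $\mathsf{lock}_{i,b}$, which only move.
5. **Fill.** For $i=h-e+1,\dots,h$, a stage with actions $\mathsf{fill}_{i,b}$. This action requires $u_i=b$ and adds every $f_z$ with $z_i\ne b$.
6. **Test.** A last location with an action $\mathsf{test}_v$ for each $v\in\{0,1\}^{h-e}$. It requires the $2^e$ fluents $f_z$ whose index begins with $v$, and it adds $g$.

A pass thus chooses an address $x\in\{0,1\}^h$ in part 1, a probe $j\in\{1,\dots,M\}$ in part 2, and a combination $y\in\{0,1\}^L$ in part 4.

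The family has one domain $D_\theta$ for each triple $\theta=(x^*,j^*,y^*)$. It differs from $D_0$ in two ways:

- $\mathsf{probe}_{j^*}$ also adds $f_{x^*}$.
- Each action $\mathsf{lock}_{i,1-y_i^*}$ also deletes $f_{x^*}$.

*Sizes.* Preconditions have at most $\max\{2,2^e+1\}\le m$ literals. If $e=h$, there is one test. Otherwise $2^e\ge m/2$, and there are at most $(mN/8)/(m/2)=N/4$ tests.

Let $\Lambda=\log_2(2rkp)$. There are $O(\Lambda)$ actions other than probes and tests, and at most $p/8+O(\Lambda)$ fluents. For large $C$, we can therefore choose $M\ge N/2$ so that there are exactly $N$ actions, and add unused fluents so that there are exactly $p$.

In $D_\theta$, a pass that chooses $\theta$ adds $f_{x^*}$ at the probe and keeps it through Mask and Lock. Fill then adds every other $f_z$ whose first $h-e$ bits agree with $x^*$, so the corresponding test succeeds. All distances are thus at most $\rho+O(\Lambda)\le r$.

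*Comparison with $D_0$.* Consider a pass with address $x$ in $D_0$. After Select, all $f_z$ except $f_x$ are true. After Mask, all are false. After Fill, $f_z$ is false whenever $z$ and $x$ have the same last $e$ bits. Each test requires one such fluent, so every test fails in $D_0$.

Now apply the same attempts in $D_0$ and in $D_\theta$. Until a test succeeds, the states can differ only in $f_{x^*}$, and only tests depend on that fluent. Each pass starts from the same state in both domains, and the states agree until the probe. From then on there are three cases.

- If $x\ne x^*$, then $f_{x^*}$ is already true at the probe, and Mask deletes it before Lock. The extra effects change nothing, so the states agree throughout the pass.
- If $x=x^*$ and $j\ne j^*$, then $f_{x^*}$ is false throughout the pass in both domains. Again the states agree.
- If $(x,j)=(x^*,j^*)$, the states differ after the probe. They agree again from the first lock action that departs from $y^*$.

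So the states differ only after the probe of a pass with pair $(x^*,j^*)$. Also, a test can succeed only in a pass with triple $\theta$.

*Counting.* After each step, the agent is shown the success flag, the locations and $g$. At steps $k,2k,\dots$ it is also shown the whole state. Run a deterministic agent for $T$ steps in $D_0$, letting it act arbitrarily if its observations rule out the whole family. Define three sets from this run.

- $Q_1$ contains the pairs $(x,j)$ of the passes that execute a probe. Each such pass crosses the corridor, so $|Q_1|\le T/\rho$.
- $Q_2$ contains the pairs of the passes in which the whole state is shown at or after the probe. Thus $|Q_2|\le T/k$.
- $Q_3$ contains the triples of the passes that reach the last location. Thus $|Q_3|\le T$.

Suppose $(x^*,j^*)\notin Q_2$ and $\theta\notin Q_3$. By the comparison above and induction on the steps, the agent makes the same $T$ attempts and receives the same observations in $D_\theta$ as in $D_0$. It therefore does not reach the goal. Both suppositions hold if $(x^*,j^*)\notin Q_1$.

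Since $2^L\ge k$, the probability of reaching the goal within $T$ steps is at most

$$\frac{1}{2^hM}\min\Big\{\frac T\rho,\ \frac Tk+\frac T{2^L}\Big\}\le\frac{2T}{2^hM\max\{\rho,k\}}.$$

By (8.2), the family requires $2^hM\max\{\rho,k\}/4$ steps. The theorem follows from $2^h\ge\nu/16$, $M\ge N/2$ and $\max\{\rho,k\}\ge(r+k)/9$. □

### 8.5 Proof of Theorem 5.2

*Construction.* Put $L=k-2$. There is no corridor. A pass begins with $h$ stages of two actions each, where action $b\in\{0,1\}$ of stage $i$ adds a fluent $f_{i,b}$. Then come $L$ lock stages of $w$ actions each. At the last location, a single test adds $g$. It requires all $2h$ fluents $f_{i,b}$ and the literal $\neg\mathsf{alarm}$.

A member of the family is given by $(x^*,y^*)\in\{0,1\}^h\times\{1,\dots,w\}^L$. Every action of the first lock stage adds all the fluents $f_{i,1-x_i^*}$. In lock stage $i$, every action except number $y_i^*$ adds $\mathsf{alarm}$.

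Thus the test succeeds at the last location exactly when the pass has chosen $(x^*,y^*)$. Counting $\mathsf{reset}$, the $h+L+1$ locations and $g$ gives the stated parameters.

*Observations.* Call a step *dark* if the agent is beyond the first lock stage after it. A dark step shows only the success flag, the locations and $g$, unless the preceding $k-1$ steps were all dark. In that exceptional case, and after every step that is not dark, the whole state is shown. Condition 3.1 therefore holds for every agent.

*The bound.* Consider an agent that never knowingly fails. It attempts only $\mathsf{reset}$ and actions at its current location. After a failed test it must reset, because a second test would fail in every consistent member.

Before reaching the goal, it therefore takes at most $L+1=k-1$ consecutive dark steps, and the exceptional case never occurs. After a step that is not dark, the state does not depend on $(x^*,y^*)$. So the only observations that depend on the member are the results of tests at the last location.

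A deterministic agent consequently tests a fixed sequence of choices until one succeeds. It reaches the goal within $T$ steps with probability at most $T/(2^hw^L)$, and (8.2) gives the bound.

If fluents are shown only after successful attempts, and only those count toward $k$, the exceptional case can be dropped from the observation rule. The same count then applies to every agent.

*PLAN-AND-EXECUTE.* This algorithm chooses a plan that is executable and reaches the goal in some world of its belief. It follows the plan until an action fails, the goal is reached, or the plan ends.

Suppose inductively that it has not yet knowingly failed. By the argument above, the world that justifies its current plan remains consistent with all observations until a test is attempted at the last location. That test either reaches the goal or fails and causes replanning. Hence each attempted action succeeds in a world that is consistent at the time of the attempt, so the algorithm never knowingly fails. □

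### 8.6 Proof of Theorem 5.3

*Part 1.* Put $w=\lfloor\min\{p,N\}/(4m)\rfloor$. A pass consists of the corridor followed by $m$ stages of $w$ actions each. Action $v$ of stage $i$ adds a fluent $f_{i,v}$. There are also actions $\mathsf{try}_1,\dots,\mathsf{try}_M$, each of which adds $g$.

For large $C_m$, we can choose $M\ge N/2$ and add unused fluents to obtain exactly $N$ actions and $p$ fluents. We also have $w\ge\min\{p,N\}/(8m)$.

In the reference domain, each $\mathsf{try}_j$ requires a fluent that no action adds. In the member indexed by $(v_1,\dots,v_m,j)$, the precondition of $\mathsf{try}_j$ is instead $\{f_{1,v_1},\dots,f_{m,v_m}\}$. Distances in each member are at most $\rho+m+2\le r$.

The run in a member agrees with the reference run until $\mathsf{try}_j$ is attempted in a pass that has chosen $(v_1,\dots,v_m)$. In $T$ steps, the reference run chooses at most $T/\rho$ tuples and tries at most $T$ combinations of a tuple and an action. The probability of reaching the goal within $T$ steps is therefore at most $T/(w^m\max\{\rho,M\})$. Now apply (8.2), with $\rho\ge r/8$ and $M\ge N/2$.

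*Part 2.* Take two complete binary trees with $w$ leaves each, and one fluent for each node. Each tree carries one token, initially at its root. For each direction of each edge, an action requires the token at one end and moves it to the other.

There are also $w$ actions $\mathsf{try}_j$ that add $g$. One of them, which is secret, requires a secret pair of leaves, one from each tree. The others require a fluent that is always false. Let $\mathcal S$ consist of the states in which that fluent is false and each tree has one token. The whole state is always shown.

Then $|\mathcal P|=4w$, $|\mathcal A|\le9w$, $m=2$ and $r\le4\log_2w+1$. Each node fluent occurs in the effects of at most six actions, so $q\le12$.

Until the goal is reached, the observations do not depend on the secret, and each step tests at most one of the $w^3$ secrets. By (8.2), the family requires $w^3/2$ steps. □
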